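\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\EV}{\mathrm{E.V.}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}
\title{Principal Component Analysis with Contaminated Data:
Matching the Outlier-Free Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study principal component analysis (PCA) and covariance estimation when the sample size is proportional to the dimension and each observation, with probability $\lambda<1/2$, comes from an arbitrary distribution. We give a polynomial-time algorithm that keeps almost all of the authentic samples, and whose retained points have asymptotically the same eigenvalue distribution, and the same alignment with the unknown population covariance, as a clean sample of equal size. The covariance can be any matrix of bounded norm. Consequently, PCA with a proportional number of components asymptotically expresses \emph{exactly} as much variance as it would if an oracle had deleted the outliers. Shrinkage estimators keep their outlier-free risk, and the population spectrum can be estimated consistently. No algorithm can match the oracle in general for a single component, or against outliers chosen after the authentic samples are seen.
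\end{abstract}

\begin{IEEEkeywords}
Principal Component Analysis, Robustness, Huber Contamination, Random Matrices, Covariance Estimation
\end{IEEEkeywords}

\section{Introduction}

When a data set has about as many variables as observations, the sample covariance matrix is inconsistent. Its error is nevertheless understood exactly. Random matrix theory describes its eigenvalues \cite{MP67,Sil95} and the alignment of its eigenvectors with those of the population \cite{LP11}. These laws say how much variance PCA captures, and they are the basis of optimal covariance shrinkage \cite{LW12}. They presume that every observation is authentic.

Xu, Caramanis and Mannor \cite{XCM10} asked what can be saved in this regime when a constant fraction $\lambda$ of the points is corrupted. For a strong low-dimensional signal, their HR-PCA algorithm expresses a positive share of the signal variance for every $\lambda<1/2$, and the share tends to one as $\lambda\to0$. They also argued that the classical route, PCA on a robust covariance estimate, fails for lack of observations. Later work has reduced the loss to nearly linear in $\lambda$. For constant $\lambda$, the guarantees still give up a constant.

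The natural benchmark is an \emph{oracle} that knows which points are authentic, deletes the others, and runs ordinary PCA. We ask whether a tractable algorithm can match the oracle with no asymptotic loss, for constant $\lambda$ and a general covariance. We work in Huber's model \cite{Huber64}, where the outliers are independent draws from a distribution that may be chosen with full knowledge of the authentic distribution and of the algorithm.

\subsection*{The Main Result}
The answer is yes whenever the number of components is proportional to the dimension, for every $\lambda<1/2$ and every aspect ratio. We prove a stronger statement: in polynomial time, one can extract from the data a subset that \emph{obeys the random matrix laws of a clean sample}. The subset may still contain many outliers, but they act on the limiting spectrum and eigenvector alignment exactly as authentic samples would. We need no spectral gap, no low-rank structure and no knowledge of the noise covariance.

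The algorithm, Moment-Filter PCA (MF-PCA), tests each point against a family of identities that authentic samples satisfy. These identities involve the unknown covariance. The main technical contribution is a way to multiply by that covariance, with arbitrarily small bias, using an arbitrarily small fraction of the \emph{contaminated} data.

\subsection*{Organization and Notation}
Section~\ref{sec:past} reviews earlier work. Section~\ref{sec:alg} gives the model, the algorithm and the guarantees. Section~\ref{sec:kernel} describes the multiplication subroutine, and Section~\ref{sec:proof} proves the main theorem. The appendix derives the asymptotic consequences and the lower bounds.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_*$ for the nuclear norm. For $B\in\R^{m\times m}$ let $|B|_{\rm d}\triangleq\sum_i|B_{ii}|$, so that $|B|_{\rm d}\le\|B\|_*\le\sqrt m\,\|B\|_F$.

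\section{Relation to Past Work}\label{sec:past}

Earlier results stop short of the oracle in one of three ways.

\underline{Constant Loss}: The robust PCA algorithms that followed \cite{XCM10} include \cite{KSKO20,JLT20,DKPP23,JKL24}. For sub-Gaussian data and small $\lambda$, the algorithms of \cite{JLT20,DKPP23} capture a $1-O(\lambda\log(1/\lambda))$ share of the top variance from roughly $m/\lambda^2$ samples in dimension $m$. Robust algorithms for rank-one spiked matrices \cite{DDHS23,IS26} approach the outlier-free behavior as the corrupted fraction tends to zero. These works allow a stronger adversary than we do, and they cover a single component. Theorem~\ref{thm:limits} shows that either feature makes some loss unavoidable.

\underline{Quadratic Sample Size}: Matrix depth attains the optimal rate for robust covariance estimation \cite{CGR18}, but is not known to be tractable. Filters applied to the matrices $\by\by^\top$ are tractable, and reach dimension-free Frobenius error from about $m^2$ samples \cite{DKK16,DKL23}. Statistical query lower bounds indicate that nearly $m^2$ samples are needed by efficient methods even in operator norm \cite{DKS17}. The hard instances there hide a single direction, which does not affect a limiting spectral law.

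\underline{Surviving Outliers}: Morales-Jimenez, Couillet and McKay \cite{MCM15} is the closest work in aim. They study the same regime and use the same oracle as a benchmark. They show that an M-estimator of scatter behaves as a weighted sample covariance in which the outliers keep positive, and sometimes amplified, weights. Its limiting spectrum therefore depends on the outliers. Li, Li and Yao \cite{LLY26} remove the effect of a constant fraction of outliers, when these are authentic samples shifted by one of finitely many vectors.

\underline{Borrowed Techniques}: We use the random removal rule of \cite{XCM10} as a preliminary step, and the filtering paradigm of \cite{DKK16}. The fact that concentration of quadratic forms implies the Mar\v{c}enko--Pastur law is due to Bai and Zhou \cite{BZ08}; our filter enforces a version of that condition. Denoising a trusted point with untrusted data comes from \cite{CSV17}, and doing so by projection onto a principal subspace appears in \cite{DKK21}. Kong and Valiant \cite{KV17} estimate spectral moments of clean data by products of independent factors. The Chebyshev polynomial we use is classical in ill-posed inverse problems \cite{EHN96}, and its role here resembles that in the estimation of unseen species \cite{WY19}. Separations between oblivious and adaptive outliers are known for mean testing \cite{CHL23}.

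\section{MF-PCA: The Algorithm}\label{sec:alg}

\subsection{Problem Setup}
\begin{itemize}
\item An authentic sample is a copy of $\bz=F(\bg)\in\R^m$, where $\bg$ is a standard Gaussian vector of any dimension and $F$ is an unknown, odd, $1$-Lipschitz map. Let $\Sigma\triangleq\E\bz\bz^\top$. This covers $\mathcal N(0,\Sigma)$ for every $\Sigma\preceq I_m$. After rescaling, it covers the model $\bz=A\bx+\mathbf n$ of \cite{XCM10}, with $\mathbf n\sim\mathcal N(0,I_m)$, when $\|A\|$ has a known constant bound and $\bx$ is, for example, Gaussian or uniform on a cube.
\item An outlier is a draw from an unknown distribution $\QQ$ on $\R^m$, about which we assume nothing.
\item We observe independent points $\by_1,\dots,\by_n$. Each is an outlier with probability $\lambda$ and is authentic otherwise. We write $\PP$ for their common law, $\Z$ for the set of authentic indices, and $t\triangleq|\Z|$.
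\end{itemize}
For a set of indices $U$, let
\[
S_U\triangleq\frac1m\sum_{i\in U}\by_i\by_i^\top,
\]
and let $\Pi_U$ be the projector onto the $d$ leading eigenvectors of $S_U$. The oracle outputs $\Pi_\Z$. A projector $\Pi$ captures the variance $\tr(\Pi\Sigma)$. In the model $A\bx+\mathbf n$ this is an affine function of the expressed variance of \cite{XCM10},
\[
\EV(\Pi)\triangleq\tr(\Pi AA^\top)/\tr(AA^\top).
\]

\subsubsection*{Asymptotic Scaling}
We fix constants $\beta\ge1$ and $\lambda_0$, and assume $\beta^{-1}\le n/m\le\beta$ and $\lambda\le\lambda_0$. All other quantities may vary arbitrarily as $m\to\infty$.

\subsection{Key Idea and Main Algorithm}
A \emph{word} $W$ is a finite, possibly empty, product of the letters $S$ and $\Sigma$. The \emph{moments} of a set $U$, and the \emph{scores} of its points, are
\[
\tau_U(W)\triangleq\frac1m\tr W(S_U,\Sigma),\qquad
q_i(W)\triangleq\frac1m\by_i^\top W(S_U,\Sigma)\by_i\quad(i\in U).
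\]
They satisfy the identity
\begin{equation}\label{eq:sum}
\tau_U(WS\Sigma^j)=\frac1m\sum_{i\in U}q_i(\Sigma^jW).
\end{equation}
For any real function $\tau$ on words, define the \emph{predicted score} recursively by
\begin{equation}\label{eq:phi}
\phi_\tau(W)\triangleq\tau(W\Sigma)+\sum_{W=W_1SW_2}\tau(W_1\Sigma)\,\phi_\tau(W_2),
\end{equation}
where the sum is over the occurrences of $S$ in $W$. We will show that most authentic points have $q_i(W)\approx\phi_{\tau_U}(W)$, whatever else $U$ contains. If all points of $U$ had exactly these scores, then (\ref{eq:sum}) would force $\tau_U=\tau^{\kappa}$ with $\kappa=|U|/m$, where
\begin{equation}\label{eq:clean}
\tau^\kappa(\Sigma^j)\triangleq\frac1m\tr\Sigma^j,\qquad
\tau^\kappa(WS\Sigma^j)\triangleq\kappa\,\phi_{\tau^\kappa}(\Sigma^jW).
\end{equation}
This is a recursion on the number of letters $S$. It defines $\tau^\kappa(W)$ as a polynomial in $\kappa$ and the moments of $\Sigma$, with no reference to the outliers. We call these the \emph{clean moments}.

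\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\begin{algorithm}\label{alg:main}{\rm {\bf MF-PCA}

{\bf Input:} $\by_1,\dots,\by_n$, rank $d$, size cap $\hat t$, parameters $p,\epsilon,K,\zeta$.
\begin{enumerate}
\item Set aside the last $\lfloor\epsilon n/4\rfloor$ points as a reserve. Let $\mathcal R$ be the set of the other indices.
\item While $\|S_{\mathcal R}\|>K$, compute a leading eigenvector $\bw$ of $S_{\mathcal R}$ and remove one index $i$ from $\mathcal R$, with probability proportional to $(\bw^\top\by_i)^2$.
\item Repeat:
\begin{enumerate}
\item Let $U$ consist of the first $\min(\hat t,|\mathcal R|)$ indices of $\mathcal R$.
\item From an unused part of the reserve, compute estimates $\hat\tau(W)$ and $\hat q_i(W)$, $i\in U$, for all words of length at most $p$ (Section~\ref{sec:kernel}).
\item Let $\mathcal B$ be the set of $i\in U$ such that $|\hat q_i(W)-\phi_{\hat\tau}(W)|>\zeta$ for some word of length less than $p$.
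\item If $|\mathcal B|\le\zeta m$, leave the loop. Otherwise remove $\mathcal B$ from $\mathcal R$.
\end{enumerate}
\end{enumerate}
{\bf Output:} $U$, $\Pi_U$ and $\hat\tau$.}
\end{algorithm}
\end{minipage}}
\end{center}

\subsubsection*{Intuition on Why the Algorithm Works}
Some outliers cannot be identified, since $\QQ$ may be very close to the authentic law. The algorithm asks only whether a point contributes to each moment what an authentic sample would contribute. If many points fail this test, they are nearly all outliers, and we remove them. This can happen only a bounded number of times. If few points fail, then the moments of $U$ approximately satisfy the recursion (\ref{eq:clean}), which has a unique solution.

\begin{theorem}[Decontamination]\label{thm:main}
Fix $\beta\ge1$, $\lambda_0<1/2$, an integer $p\ge1$ and $\epsilon\in(0,1)$. There are a choice of the remaining parameters and a number $m_0$, depending only on these four, with the following property. For all $m\ge m_0$ and all $F$, $\QQ$ and $\hat t\le n$, with probability at least $1-\epsilon$:
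\begin{enumerate}
\item[(I)] The final set $\mathcal R$ contains all but $\epsilon n$ of the authentic samples. Hence $\min(\hat t,t-\epsilon n)\le|U|\le\hat t$.
\item[(II)] For every word $W$ of length at most $p$,
\[
|\tau_U(W)-\tau^{|U|/m}(W)|\le\epsilon,\quad
|\tau_\Z(W)-\tau^{t/m}(W)|\le\epsilon,\quad
|\hat\tau(W)-\tau_U(W)|\le\epsilon .
\]
\end{enumerate}
The algorithm uses $O(m^4)$ operations, counting $O(m^3)$ for an eigendecomposition.
\end{theorem}

Thus the selected set and the oracle's set obey the same law. Now let $p\to\infty$ and $\epsilon\to0$ with $m$, slowly enough that $m\ge m_0$ and the running time is $O(m^5)$. This schedule does not depend on $F$ or $\QQ$.

\begin{theorem}[Asymptotic Performance]\label{thm:asym}
Let $\lambda_0<1/2$ and $\hat t=\lfloor(1-\lambda)n\rfloor$. Along any sequence of instances with $m\to\infty$, the following hold in probability.
\begin{enumerate}
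\item[(I)] For any $d\le\min(\hat t,m)$,
\[
\frac1m\tr(\Pi_U\Sigma)-\frac1m\tr(\Pi_\Z\Sigma)\to0 .
\]
In particular, in the model $A\bx+\mathbf n$ with $\liminf\tr(AA^\top)/m>0$,
\[
\EV(\Pi_U)-\EV(\Pi_\Z)\to0 .
\]
\item[(II)] For every bounded continuous $f$, we have $\frac1m\tr f(S_U)-\frac1m\tr f(S_\Z)\to0$ and
\[
\frac1m\|f(S_U)-\Sigma\|_F^2-\frac1m\|f(S_\Z)-\Sigma\|_F^2\to0 .
\]
\item[(III)] For every $j$, $\hat\tau(\Sigma^j)-\frac1m\tr\Sigma^j\to0$. Hence $\frac1m\tr f(\Sigma)$ can be estimated consistently for every continuous $f$.
\end{enumerate}
\end{theorem}

The next theorem shows that the oracle is the right benchmark, and that we cannot drop either the growth of the rank or the independence of the outliers.

\begin{theorem}[Limits]\label{thm:limits}
Let the authentic law be $\mathcal N(0,\sigma I_m+(1-\sigma)\Pi)$, where $\Pi$ is an unknown projector of rank $d<m$. Let $\hat\Pi$ be any estimator of $\Pi$ by a rank-$d$ projector, tractable or not, so that $\EV(\hat\Pi)=\tr(\hat\Pi\Pi)/d$.
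\begin{enumerate}
\item[(I)] If $0<\sigma<1$, then $\E[\EV(\hat\Pi)]\le\E[\EV(\Pi_\Z)]$ for some $\Pi$ and $\QQ$.
\item[(II)] If $d=1$, $\lambda>0$, and $\sigma<1$ exceeds a constant below one that depends only on $\lambda$, then $\E[\EV(\hat\Pi)]\le1/2$ for some $\Pi$ and $\QQ$.
\item[(III)] Let $\sigma=0$. Suppose an adversary sees exactly $t=(1-\lambda)n$ authentic samples, adds $\lambda n$ points and shuffles. If $s\triangleq(1-2\lambda)n$ satisfies $0\le s<d\le t$, then for some $\Pi$ and some adversary,
\[
\E[\EV(\hat\Pi)]\le\Big(1-\frac{(d-s)(m-d)}{2d(m-s)}\Big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}{\rm By Theorems~\ref{thm:asym}(I) and \ref{thm:limits}(I), MF-PCA attains the exact asymptotic minimax expressed variance in this model when $d\le\hat t$ is proportional to $m$. In the setting of Theorem~\ref{thm:limits}(II), the oracle has E.V. close to one if $n/m$ is a large constant. In the setting of (III) it has E.V. equal to one.}\end{remark}

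\begin{remark}{\rm The value of $\lambda$ is used in Theorem~\ref{thm:asym} only to make $U$ as large as $\Z$. With $\hat t=n$ the algorithm needs only $\lambda_0$. It then keeps almost every authentic sample, and its output behaves as a clean sample of size $|U|\ge t-\epsilon n$.}\end{remark}

\begin{remark}\label{rem:verified}{\rm The bound $\lambda_0<1/2$ cannot be improved, since at $\lambda=1/2$ two Gaussians can exchange roles. We use it only to obtain a few authentic points by majority. If the algorithm is also given a constant number of independent points known to be authentic, then Theorem~\ref{thm:main} holds for \emph{every} $\lambda_0<1$.}\end{remark}

\section{Multiplying by the Unknown Covariance}\label{sec:kernel}

To evaluate a word we must multiply a given matrix $X\in\R^{m\times m}$ by $\Sigma$. Assume for now that $\|X\|\le1$. Let $\bar\by$ be the projection of $\by$ onto the ball of radius $\sqrt{2m}$. Given a clipping level $\ell$, define a feature map and its kernel by
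\[
\bc(\by)\triangleq\ell\tanh(X^\top\bar\by/\ell),\qquad
\Phi(\by)\triangleq\frac{\bar\by\,\bc(\by)^\top}{\sqrt m},\qquad
k(\by,\by')\triangleq\langle\Phi(\by),\Phi(\by')\rangle,
\]
where $\tanh$ acts on each coordinate. With $M\triangleq4m$ we have $\|\Phi\|_F^2\le M$ and $|k|\le M$.

For one authentic point $\bz_0$, which we call the \emph{seed}, $\sqrt m\,\Phi(\bz_0)$ is a nearly unbiased but very noisy estimate of $\Sigma X$. We reduce the noise by approximately projecting it onto the principal subspace of the contaminated population in feature space. Outliers can enlarge that subspace, but they cannot push the authentic mean out of it. The projection is a polynomial in the second moment operator of the features. Let $\chi$ be the polynomial of degree $J$ given by
\[
\chi(\sin^2\theta)=\frac{\sin((2J+1)\theta)}{(2J+1)\sin\theta}.
\]
Since $\chi(0)=1$, we can write $1-\chi(x)=\sum_{r=1}^Ja_rx^r$. Moreover,
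\begin{equation}\label{eq:cheb}
|\chi(x)|\le1,\qquad x\chi(x)^2\le(2J+1)^{-2}\qquad(0\le x\le1).
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\begin{algorithm}\label{alg:mult}{\rm {\bf Kernel Multiplication}

{\bf Input:} $X$ with $\|X\|\le1$, a seed $\bz_0$, $\delta m$ fresh points, parameters $J,\ell$.
\begin{enumerate}
\item Form $2J$ disjoint batches $\mathcal C_1,\mathcal D_1,\dots,\mathcal C_J,\mathcal D_J$, each of $b\triangleq\lfloor\delta m/(2J)\rfloor$ points. Let $Y_0:=\Phi(\bz_0)$.
\item For $r=1,\dots,J$, let
\[
h_r(\by):=\prod_{\by'\in\mathcal C_r}\Big(1-\frac{|k(\by,\by')|}{M}\Big),\qquad
Y_r:=\frac1M\sum_{\by\in\mathcal D_r}h_r(\by)\langle\Phi(\by),Y_{r-1}\rangle\Phi(\by).
\]
\end{enumerate}
{\bf Output:} $\hat Y:=\sqrt m\sum_{r=1}^Ja_rY_r$.}
\end{algorithm}
\end{minipage}}
\end{center}

The weights $h_r$ suppress points that are strongly correlated with many others. Splitting the data into $2J$ batches costs a factor $J$ in the squared bias, and (\ref{eq:cheb}) gains a factor $J^2$. This is why the bias can be made arbitrarily small with a fixed number of points. The price is a variance that grows quickly with $J$. Because of the clipping, this noise is spread thinly, and it vanishes in the diagonal entries that we need.

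For a general $X\ne0$ and an accuracy $\eta$, we define $\Mult(X)$ as follows. By homogeneity, take $\|X\|_F^2=m$. Write $X=X'+X''$, where $X''$ is the part of the singular value decomposition with singular values above $2/\eta$. Run Algorithm~\ref{alg:mult} on $\eta X'/2$ and multiply the output by $2/\eta$.

The moments and scores are read from diagonals of matrices $X^\top W(S_U,\Sigma)X$. For $X=I_m$ the diagonal averages to $\tau_U(W)$. If $X$ holds up to $m$ of the columns $\by_i/\sqrt m$, padded with zeros, the diagonal lists their scores. For $W=S^{e_r}\Sigma S^{e_{r-1}}\cdots\Sigma S^{e_0}$ we compute
\begin{equation}\label{eq:chain}
X_0:=S_U^{e_0}X,\qquad X_l:=S_U^{e_l}\Mult_l(X_{l-1})\quad(l=1,\dots,r),
\end{equation}
and use the diagonal of $X^\top X_r$. Each level $l$ has its own accuracy, fresh points and seed.

We do not know which points can serve as seeds. We therefore give each level a pool of $n_0$ fresh points, where $n_0$ is an odd constant, and run (\ref{eq:chain}) for all $n_0^r$ choices of seeds. For each diagonal entry we take the median over the last seed, then the median of these over the previous seed, and so on. This defines $\hat\tau$ and $\hat q_i$.

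\section{Proof of the Main Result}\label{sec:proof}

The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item Given an authentic seed, $\Mult$ is accurate. We show that
\begin{enumerate}
\item authentic features have the right mean and a small variance in every direction;
\item the output has a small bias;
\item the iterates have bounded second moments;
\item the fluctuations vanish along any fixed diagonal.
\end{enumerate}
\item Chaining the products and taking medians gives accurate moments and scores.
\item Authentic points have the predicted scores, simultaneously for all sets $U$. Hence the filter spares them, and the set at which it stops has the clean moments.
\end{enumerate}
The letter $C$ denotes a constant that may change between lines. It may depend on the fixed parameters of the statement being proved, but never on $m$, $F$, $\QQ$ or $X$. All $o(1)$ terms are uniform in the same sense. Integrals are with respect to $\PP$.

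We use two standard facts about a standard Gaussian vector $\bg$ \cite{BLM13}. If $f$ is locally Lipschitz, then $\Var f(\bg)\le\E\|\nabla f(\bg)\|^2$ (the Poincar\'e inequality). If $f$ is $a$-Lipschitz, then $\Pr(f(\bg)-\E f(\bg)\ge s)\le e^{-s^2/(2a^2)}$.

By the first fact, every odd $1$-Lipschitz image $\bv$ of $\bg$ has $\E\bv\bv^\top\preceq I$. Thus $\|\Sigma\|\le1$, and $\Var(\bz^\top B\bz)\le\E\|(B+B^\top)\bz\|^2\le4\|B\|_F^2$. By the second, $\E(\bx^\top\bz)^6\le c_0^2$ for $\|\bx\|\le1$ and a universal $c_0$, and $\E[\|\bz\|^2\mathbf 1(\|\bz\|^2>2m)]=o(1)$. The second fact and a union bound over nets of two spheres also give a constant $K_0=K_0(\beta)\ge1$ such that, conditionally on $\Z$,
\begin{equation}\label{eq:K0}
\Pr(\|S_\Z\|\le K_0)\ge1-e^{-m}.
\end{equation}

\subsection{Step 1a}
In Steps 1a--1d we allow any $\lambda_0<1$. We fix $\delta\in(0,1)$, $J$ and $\ell$, and analyze Algorithm~\ref{alg:mult} with a deterministic $X$, $\|X\|\le1$, and an authentic seed independent of the batches. Write $\mu\triangleq\E\Phi(\bz)$ and $u_B(\by)\triangleq\langle\Phi(\by),B\rangle$.

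\begin{lemma}\label{lem:feat}
For all $B\in\R^{m\times m}$ and $\by\in\R^m$,
\begin{align*}
(I)\quad&\|\sqrt m\,\mu-\Sigma X\|_F\le(c_0\ell^{-2}+o(1))\sqrt m,\\
(II)\quad&\Var u_B(\bz)\le4\|B\|_F^2/m,\\
(III)\quad&\E|k(\by,\bz)|\le2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $\bx$ be a column of $X$. The corresponding column of $\sqrt m\,\mu$ is $\E[\bar\bz\,\ell\tanh(\bx^\top\bar\bz/\ell)]$. Replacing $\bar\bz$ by $\bz$ changes it by at most $2\E[\|\bz\|^2\mathbf 1(\|\bz\|^2>2m)]=o(1)$ in norm. We have $|s-\ell\tanh(s/\ell)|\le|s|^3/\ell^2$. By the Cauchy--Schwarz inequality, removing the clipping then changes the inner product with any unit vector by at most $c_0/\ell^2$. What remains is $\Sigma\bx$, which proves (I).

Both $\bar\bz$ and $\bc(\bz)$ are odd $1$-Lipschitz images of $\bg$, so their second moment matrices are at most $I$. The gradient of $\bv\mapsto\bv^\top B\,\ell\tanh(X^\top\bv/\ell)$ at $\bar\bz$ has norm at most $\|B\bc(\bz)\|+\|B^\top\bar\bz\|$. The Poincar\'e inequality gives (II). Finally, the Cauchy--Schwarz inequality gives
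\[
\E|k(\by,\bz)|=\frac1m\E\big|(\bar\by^\top\bar\bz)(\bc(\by)^\top\bc(\bz))\big|\le\frac1m\|\bar\by\|\,\|\bc(\by)\|\le2,
\]
which is (III).
\end{IEEEproof}

\subsection{Step 1b}
Let $D(\by)\triangleq\int|k(\by,\by')|\,d\PP(\by')$. For bounded $f$, the inequality $2|f(\by)f(\by')|\le f(\by)^2+f(\by')^2$ gives
\begin{equation}\label{eq:schur}
\Big\|\int f\Phi\Big\|_F^2=\iint f(\by)f(\by')k(\by,\by')\le\int f^2D .
\end{equation}
Suppose $w\ge0$ is bounded and $wD\le1$. Taking $f=wu_B$, we get
$\int wu_B^2=\langle B,\int f\Phi\rangle\le\|B\|_F(\int wu_B^2)^{1/2}$. Hence
\begin{equation}\label{eq:dual}
\int wu_B^2\le\|B\|_F^2 .
\end{equation}

Put $\rho\triangleq b/M$, so that $\delta/(16J)\le\rho\le1/8$ for large $m$. Let
\[
\omega(\by)\triangleq\E h_r(\by)=(1-D(\by)/M)^b\le e^{-\rho D(\by)},\qquad
TB\triangleq\rho\int\omega\,u_B\,\Phi .
\]
The operator $T$ is self-adjoint on $\R^{m\times m}$. Since $\rho\omega D\le1$, (\ref{eq:dual}) shows that $0\preceq T\preceq I$. The batches are independent, so $\E[Y_r\mid Y_{r-1}]=TY_{r-1}$. Therefore $\E Y_r=T^r\mu$ and
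\begin{equation}\label{eq:mean}
\E\hat Y=\sqrt m\,(\mu-\chi(T)\mu).
\end{equation}

\begin{lemma}\label{lem:bias}
For large $m$, $\ \|\chi(T)\mu\|_F\le4/\sqrt{\delta(1-\lambda_0)J}+\sqrt{8/m}$.
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lem:feat}(III) gives $\E D(\bz)\le2$, so the event $G=\{D(\bz)\le4\}$ has probability at least $1/2$. On $G$ we have $\omega(\bz)\ge1-4\rho\ge1/2$. Let $\mu_G=\E[\Phi(\bz)\mid G]$. Since $\PP$ dominates $1-\lambda_0$ times the authentic law, every $B$ satisfies
\[
\langle B,TB\rangle=\rho\int\omega u_B^2
\ge\frac{\rho(1-\lambda_0)}4\,\E[u_B(\bz)^2\mid G]
\ge\frac{\rho(1-\lambda_0)}4\,\langle B,\mu_G\rangle^2 .
\]
Apply this to $\chi(T)B$, where $\|B\|_F=1$, and use (\ref{eq:cheb}):
\[
\langle B,\chi(T)\mu_G\rangle^2\le\frac{4\,\|T\chi(T)^2\|}{\rho(1-\lambda_0)}
\le\frac{64J}{\delta(1-\lambda_0)(2J+1)^2}\le\frac{16}{\delta(1-\lambda_0)J}.
\]
Lemma~\ref{lem:feat}(II) gives $\langle B,\mu_G-\mu\rangle^2\le2\Var u_B(\bz)\le8/m$. As $\|\chi(T)\|\le1$, the lemma follows.
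\end{IEEEproof}

\subsection{Step 1c}
Let $\pi\triangleq1/(1+D)$. Define the random functions $f_r\triangleq u_{Y_r}$ and $\alpha_r\triangleq h_rf_{r-1}$. Then $Y_r=\frac\rho b\sum_{\by\in\mathcal D_r}\alpha_r(\by)\Phi(\by)$, and $\mathcal D_r$, $h_r$ and $f_{r-1}$ are independent.

\begin{lemma}\label{lem:second}
For $1\le r\le J$ and every $\by\in\R^m$,
\[
\E f_{r-1}(\by)^2\le C(1+D(\by))^2,\qquad \E\alpha_r(\by)^2\le C\pi(\by),\qquad \E\|Y_r\|_F^2\le C .
\]
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lem:feat} gives $\E f_0(\by)^2\le4+4M/m=20$. Assume the first bound for some $r$. Since $h_r^2\le h_r$,
\[
\E\alpha_r^2\le\omega\,\E f_{r-1}^2\le Ce^{-\rho D}(1+D)^2\le C\pi .
\]
Given $\alpha_r$, the matrix $Y_r/\rho$ is an average of $b$ i.i.d. terms. The Cauchy--Schwarz inequality and $|k|\le M$ therefore give
\begin{align*}
\E f_r(\by)^2&\le\E\Big(\int k(\by,\cdot)\alpha_r\Big)^2+\frac1b\int k(\by,\cdot)^2\,\E\alpha_r^2\\
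&\le\Big(D(\by)+\frac Mb\Big)\int|k(\by,\cdot)|\,\E\alpha_r^2\le C(1+D(\by))^2 .
\end{align*}
This closes the induction. In the same way, (\ref{eq:schur}) gives $\E\|Y_r\|_F^2\le\int(D+M/b)\,\E\alpha_r^2\le C$.
\end{IEEEproof}

\subsection{Step 1d}
\begin{lemma}\label{lem:var}
For $1\le r\le J$ and every deterministic $B$,
\[
\Var\langle B,Y_r\rangle\le Cm^{-1/4}\int\pi u_B^2 .
\]
\end{lemma}
\begin{IEEEproof}
Write $N=\int\pi u_B^2$. We have $\langle B,Y_r-\E Y_r\rangle=\Delta_1+\Delta_2+\Delta_3$, where
\begin{align*}
\Delta_1&=\langle B,Y_r\rangle-\rho\int u_B\alpha_r,\\
\Delta_2&=\rho\int u_B\,(h_r-\omega)f_{r-1},\\
\Delta_3&=\langle TB,Y_{r-1}-\E Y_{r-1}\rangle .
\end{align*}

The first term is the sampling error of $\mathcal D_r$. By Lemma~\ref{lem:second}, $\E\Delta_1^2\le\frac1b\int u_B^2\,\E\alpha_r^2\le CN/m$.

For the second term, let $\Gamma(\by,\by')$ be the covariance of $h_r(\by)$ and $h_r(\by')$. A prime on a function denotes evaluation at $\by'$. By independence, Lemma~\ref{lem:second} and the Cauchy--Schwarz inequality,
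\begin{align*}
\E\Delta_2^2&\le C\iint|u_Bu_B'|(1+D)(1+D')|\Gamma|\\
&\le CN\Big(\iint(1+D)^3(1+D')^3\,\Gamma^2\Big)^{1/2}
\le CN\Big(\iint\pi\pi'|\Gamma|\Big)^{1/2}.
\end{align*}
The last inequality uses $|\Gamma|\le\sqrt{\omega\omega'}\le e^{-\rho(D+D')/2}$. Now $h_r$ is a product of $b$ i.i.d. factors with values in $[0,1]$, and $|x^b-y^b|\le b|x-y|$ for $x,y\in[0,1]$. So $|\Gamma|$ is at most $b$ times the absolute covariance of a single factor:
\[
|\Gamma(\by,\by')|\le\frac b{M^2}\Big(\int|k(\by,\bv)|\,|k(\by',\bv)|\,d\PP(\bv)+D(\by)D(\by')\Big).
\]
Let $\psi(\bv)=\int\pi\,|k(\cdot,\bv)|$. Then $\int\psi=\int\pi D\le1$. By (\ref{eq:dual}) with $B=\Phi(\bv)$, we also have $\psi(\bv)^2\le\int\pi\,k(\cdot,\bv)^2\le M$. Hence
\[
\iint\pi\pi'|\Gamma|\le\frac b{M^2}\Big(\int\psi^2+1\Big)\le\frac{b(\sqrt M+1)}{M^2}\le m^{-1/2},
\]
and $\E\Delta_2^2\le Cm^{-1/4}N$.

For the third term, $\E\Delta_3^2\le Cm^{-1/4}\|TB\|_F^2$. If $r=1$ this follows from Lemma~\ref{lem:feat}(II). If $r>1$ it follows from the lemma for $r-1$ and (\ref{eq:dual}). Finally, $\|TB\|_F^2\le\langle B,TB\rangle=\rho\int\omega u_B^2\le2N$, because $\rho\omega(1+D)\le2$.
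\end{IEEEproof}

We now prove the main result of Step 1.

\begin{theorem}\label{thm:mult}
Fix $\lambda_0<1$ and $\delta,\eta\in(0,1)$. There are $J$, $\ell$ and $C$ such that, for large $m$, an authentic seed and all deterministic $X,L\in\R^{m\times m}$,
\[
\E\|\Mult(X)\|_F^2\le C\|X\|_F^2,\qquad
\E\big|L^\top(\Mult(X)-\Sigma X)\big|_{\rm d}\le\eta\sqrt m\,\|L\|\,\|X\|_F .
\]
\end{theorem}
\begin{IEEEproof}
We may assume $\|L\|=1$. First consider Algorithm~\ref{alg:mult} with $\|X\|\le1$. Lemma~\ref{lem:second} gives $\E\|\hat Y\|_F^2\le Cm$. By (\ref{eq:mean}) and Lemmas~\ref{lem:feat}(I) and \ref{lem:bias}, we can choose $J$ and $\ell$ so that for large $m$,
\[
|L^\top(\E\hat Y-\Sigma X)|_{\rm d}\le\sqrt m\,\|\E\hat Y-\Sigma X\|_F\le\eta^2m/8 .
\]
Let $\mathbf e_i$ be the standard basis vectors and $B_i=\sqrt m\,L\mathbf e_i\mathbf e_i^\top$. Then $(L^\top\hat Y)_{ii}=\sum_ra_r\langle B_i,Y_r\rangle$. The clipping gives, for every $\by$,
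\[
\sum_iu_{B_i}(\by)^2=\sum_i(L^\top\bar\by)_i^2\,\bc(\by)_i^2\le2\ell^2m .
\]
By Lemma~\ref{lem:var}, the variances of the $m$ diagonal entries of $L^\top\hat Y$ sum to at most $Cm^{3/4}$. Hence $\E|L^\top(\hat Y-\E\hat Y)|_{\rm d}\le Cm^{7/8}$, and $\E|L^\top(\hat Y-\Sigma X)|_{\rm d}\le\eta^2m/4$ for large $m$.

Now let $X=X'+X''$ be general, with $\|X\|_F^2=m$. Applying the above to $\eta X'/2$ gives $\E\|\Mult(X)\|_F^2\le Cm$ and $\E|L^\top(\Mult(X)-\Sigma X')|_{\rm d}\le\eta m/2$. The discarded part satisfies $|L^\top\Sigma X''|_{\rm d}\le\|X''\|_*\le(\eta/2)\|X\|_F^2=\eta m/2$.
\end{IEEEproof}

\subsection{Step 2}
\begin{theorem}\label{thm:scores}
Fix $\lambda_0<1/2$, $K\ge1$, $p$, and $\delta,\xi\in(0,1)$. The parameters of Section~\ref{sec:kernel} can be chosen so that the following holds for large $m$. Given fixed points $(\by_i)_{i\in U}$ with $|U|\le n$ and $\|S_U\|\le K$, and $\delta m$ fresh points, with probability at least $1-\xi$ every word of length at most $p$ satisfies
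\begin{equation}\label{eq:acc}
|\hat\tau(W)-\tau_U(W)|\le\xi,\qquad\frac1m\sum_{i\in U}|\hat q_i(W)-q_i(W)|\le\xi .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Give each of the $p$ levels $\lfloor\delta m/(2p)\rfloor$ points and a pool of $n_0$ further points. Since $\lambda_0<1/2$, we can choose $n_0$ so that all pools have an authentic majority with probability at least $1-\xi/2$. Condition on which pool members are authentic, and assume this event.

Consider the chain (\ref{eq:chain}) for one choice of authentic seeds. Here $\|X\|^2\le K$. With $L_l^\top=X^\top S_U^{e_r}\Sigma\cdots\Sigma S_U^{e_l}$, the error telescopes:
\[
X^\top X_r-X^\top W(S_U,\Sigma)X=\sum_{l=1}^rL_l^\top\big(\Mult_l(X_{l-1})-\Sigma X_{l-1}\big).
\]
The matrices $L_l$ are deterministic, with $\|L_l\|\le K^{p+1}$, and $X_{l-1}$ is independent of the seed and points of level $l$. By Theorem~\ref{thm:mult}, $\E\|X_{l-1}\|_F^2\le C_{l-1}m$, where $C_{l-1}\ge1$ does not depend on the accuracies of levels $l,l+1,\dots$. Given $\eta'\in(0,1)$, choose the accuracies in order, setting $\eta_l=\eta'/(pK^{p+1}\sqrt{C_{l-1}})$. Theorem~\ref{thm:mult} then gives
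\[
\E\big|X^\top X_r-X^\top W(S_U,\Sigma)X\big|_{\rm d}\le\eta'm .
\]

If more than half of a list of numbers lie in an interval, so does their median. Hence, in each entry, the error of the nested median is at most the largest error over the choices of authentic seeds, and thus at most their sum. There are at most $n_0^p$ choices of seeds, $2^{p+1}$ words and $\beta+2$ matrices $X$. The expected sum of all the errors is therefore at most $2^{p+1}(\beta+2)n_0^p\eta'm$. Choose $\eta'$ to make this at most $\xi^2m/2$, and apply Markov's inequality.
\end{IEEEproof}

If authentic seeds are supplied, the pools are not needed, and the proof works for every $\lambda_0<1$. This justifies Remark~\ref{rem:verified}.

\subsection{Step 3}
The sets visited by the algorithm depend on the data. We therefore control the authentic scores for all sets at once.

\begin{lemma}\label{lem:uniform}
Fix $K\ge K_0$, $p$ and $\xi>0$. With probability $1-o(1)$, every $U\subseteq\{1,\dots,n\}$ with $\|S_U\|\le K$ and every word of length less than $p$ satisfy
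\[
\Lambda_{U,W}\triangleq\frac1m\sum_{i\in U\cap\Z}|q_i(W)-\phi_{\tau_U}(W)|\le\xi .
\]
\end{lemma}
\begin{IEEEproof}
Condition on $\Z$ and on the outliers. Fix $W$, and fix $U$ with $\|S_{U\setminus\Z}\|\le K$; no other set can have $\|S_U\|\le K$. Let $V$ be the matrix with columns $\by_i/\sqrt m$, $i\in U\cap\Z$, and let $\Omega$ be the convex set $\{V:\|V\|^2\le K_0\}$.

We first bound the mean. Let $\bv$ be the column of $V$ with index $i$, and let $S_-=S_U-\bv\bv^\top$. Replacing the factors $S_U$ by $S_-$ one at a time, from the left, gives
\[
q_i(W)=\bv^\top W(S_-,\Sigma)\bv+\sum_{W=W_1SW_2}\big(\bv^\top W_1(S_-,\Sigma)\bv\big)\,q_i(W_2).
\]
Compare this with (\ref{eq:phi}). On $\Omega$ all terms are bounded, so induction on the length gives
\[
|q_i(W)-\phi_{\tau_U}(W)|\le C\sum_{W'}\big|\bv^\top W'(S_-,\Sigma)\bv-\tau_U(W'\Sigma)\big|,
\]
where $W'$ ranges over the words of length less than $p$. The vector $\bv$ is independent of $S_-$. Given $S_-$ with $\|S_-\|\le K+K_0$, the quadratic form has mean $\frac1m\tr(W'(S_-,\Sigma)\Sigma)$ and variance at most $4\|W'(S_-,\Sigma)\|_F^2/m^2\le C/m$. On $\Omega$, this mean differs from $\tau_U(W'\Sigma)$ by at most $C/m$. Thus $\E[\Lambda_{U,W}\mathbf 1_\Omega]\le Cm^{-1/2}$.

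Next we show concentration. On $\Omega$, the maps $V\mapsto W'(S_U,\Sigma)$, for words of length at most $p$, and $V\mapsto V^\top W(S_U,\Sigma)V$ are $C$-Lipschitz in Frobenius norm. The scores are the diagonal of the latter matrix, and $\phi_{\tau_U}(W)$ is a polynomial in bounded normalized traces of the former. Since $|B|_{\rm d}\le\sqrt{\beta m}\,\|B\|_F$ for matrices of these sizes, $\Lambda_{U,W}$ is a bounded, $Cm^{-1/2}$-Lipschitz function of $V$ on $\Omega$.

Extend this function to all $V$ by composing it with the metric projection onto $\Omega$. By (\ref{eq:K0}), the extension has mean at most $Cm^{-1/2}$. As $V$ is an $m^{-1/2}$-Lipschitz function of the underlying Gaussian vectors, the extension is a $C/m$-Lipschitz function of them. Hence, for large $m$,
\[
\Pr(\Lambda_{U,W}>\xi,\ V\in\Omega)\le e^{-\xi^2m^2/C}.
\]
Take a union bound over at most $2^n$ sets and $2^p$ words. The single event $\|S_\Z\|\le K_0$ implies $V\in\Omega$ for every $U$, so (\ref{eq:K0}) completes the proof.
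\end{IEEEproof}

\begin{lemma}\label{lem:stable}
Suppose $\|S_U\|\le K$ and $\frac1m\sum_{i\in U}|q_i(W)-\phi_{\tau_U}(W)|\le\zeta'$ for all words of length less than $p$. Then $|\tau_U(W)-\tau^{|U|/m}(W)|\le C\zeta'$ for all words of length at most $p$, where $C$ depends only on $K$, $p$ and $\beta$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa=|U|/m\le\beta$. We use induction on the number of letters $S$. The two functions agree on the words $\Sigma^j$. Any other word has the form $WS\Sigma^j$, and (\ref{eq:sum}) gives
\[
|\tau_U(WS\Sigma^j)-\kappa\,\phi_{\tau_U}(\Sigma^jW)|\le\zeta' .
\]
By (\ref{eq:phi}), $\phi_\tau(\Sigma^jW)$ is a fixed polynomial in the values of $\tau$ on words that are no longer than $WS\Sigma^j$ and have fewer letters $S$. These values are bounded, for both $\tau_U$ and $\tau^\kappa$. Comparing with (\ref{eq:clean}) completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
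Set $K=16K_0/\epsilon^2$. We choose $\zeta$, and then $\xi\le\zeta$, at the end. Here $C$ depends only on $K$, $p$ and $\beta$.

Suppose $\|S_\Z\|\le K_0$. Each removal in line 2 of Algorithm~\ref{alg:main} hits an authentic sample with conditional probability at most $\bw^\top S_\Z\bw/\|S_{\mathcal R}\|\le K_0/K$. There are at most $n$ removals. By Markov's inequality, line 2 removes more than $\epsilon n/4$ authentic samples with probability at most $\epsilon/4$. From then on, $\|S_U\|\le K$.

Every round of line 3 except the last removes more than $\zeta m$ points. So there are at most $N_0=\lfloor\beta/\zeta\rfloor+1$ rounds. Divide the reserve into $N_0$ parts, each with at least $\delta m$ points, where $\delta=\epsilon/(8\beta N_0)$. The part used in a round is independent of everything that precedes it. By Theorem~\ref{thm:scores}, (\ref{eq:acc}) holds in all rounds with probability at least $1-N_0\xi$. Assume this, and assume the event of Lemma~\ref{lem:uniform}.

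In each round, $|\phi_{\hat\tau}(W)-\phi_{\tau_U}(W)|\le C\xi$ for all words of length less than $p$. Therefore
\[
\frac1m\sum_{i\in U\cap\Z}|\hat q_i(W)-\phi_{\hat\tau}(W)|\le C\xi ,
\]
and $|\mathcal B\cap\Z|\le C\xi m/\zeta$. Counting also the reserve and line 2, the number of authentic samples outside the final $\mathcal R$ is at most
\begin{equation}\label{eq:lost}
\epsilon n/2+CN_0\xi m/\zeta .
\end{equation}

In the last round, $|\mathcal B|\le\zeta m$. The true scores are bounded by $K^p$, because $\|\by_i\|^2/m\le\|S_U\|\le K$. Summing separately over $\mathcal B$ and $U\setminus\mathcal B$, we get
\[
\frac1m\sum_{i\in U}|q_i(W)-\phi_{\tau_U}(W)|\le C\zeta+\beta\zeta+C\xi\le C\zeta .
\]
Lemma~\ref{lem:stable} gives $|\tau_U(W)-\tau^{|U|/m}(W)|\le C\zeta$. Lemmas~\ref{lem:uniform} and \ref{lem:stable}, applied to the set $\Z$, give $|\tau_\Z(W)-\tau^{t/m}(W)|\le C\xi$.

Choose $\zeta\le\epsilon$ so that $C\zeta\le\epsilon$. With (\ref{eq:acc}), this proves (II). Then choose $\xi$ so that $N_0\xi\le\epsilon/4$ and (\ref{eq:lost}) is at most $\epsilon n$. This proves (I). The total failure probability is at most $\epsilon/2+o(1)$.

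Line 2 needs at most $n+1$ eigendecompositions. Line 3 makes a constant number of calls to $\Mult$, each costing $O(m^3)$ operations.
\end{IEEEproof}

\section{Concluding Remarks}

When the sample size is proportional to the dimension, Huber contamination at any rate below one half can be removed, in polynomial time, from the limiting spectral behavior of the sample covariance. For PCA at proportional rank, for shrinkage, and for spectrum estimation, the only asymptotic cost of the outliers is the authentic samples that they displace.

The constants in our construction grow very quickly with the accuracy and the word length. The result establishes what is achievable in polynomial time; we have not run simulations, and we do not claim that the algorithm is practical. Our guarantees concern normalized traces, so they leave open the ranks $1\ll d\ll m$. It would be interesting to find the smallest rank at which a tractable algorithm can match the oracle.

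\appendix

\subsection{Proof of Theorem~\ref{thm:asym}}
Part (III) follows from Theorem~\ref{thm:main}(II) and polynomial approximation on $[0,1]$.

For the other parts it suffices to argue along subsequences. We may therefore assume that $\hat t/m\to\kappa>0$, that $d/m\to a\le\kappa$, and that the empirical law of the eigenvalues of $\Sigma$ converges to a law $H$. Both $|U|/m$ and $t/m$ then tend to $\kappa$ in probability.

Let $(s_j,\bw_j)$ be the eigenpairs of $S_U$, in decreasing order, and $(\sigma_l,\bv_l)$ those of $\Sigma$. Define a probability measure on pairs $(s,\sigma)$ by
\[
\nu_U\triangleq\frac1m\sum_{j,l}(\bw_j^\top\bv_l)^2\,\delta_{(s_j,\sigma_l)},
\]
and define $\nu_\Z$ likewise. The moments of $\nu_U$ are $\tau_U(S^i\Sigma^j)$. The clean moments are polynomials in $\kappa$ and the moments of $\Sigma$. By Theorem~\ref{thm:main}, all moments of $\nu_U$ and $\nu_\Z$ thus converge in probability to common limits, which depend only on $\kappa$ and $H$.

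Pass to a further subsequence along which the convergence is almost sure. By (\ref{eq:K0}), the limits are the moments of a compactly supported measure $\nu$. Such a measure is determined by its moments, so $\nu_U$ and $\nu_\Z$ both converge weakly to $\nu$. Part (II) follows by integrating $f(s)$ and $(f(s)-\sigma)^2$.

For (I), note that $\frac1m\tr(\Pi_U\Sigma)=\int\sigma\,d\nu_U'$, where $\nu_U'$ is the part of $\nu_U$ with $j\le d$. Any weak limit point $\nu'$ of $\nu'_U$ has mass $a$ and satisfies $\nu'\le\nu$. Moreover, there is a threshold $s_*$ such that $\nu'$ equals $\nu$ on $\{s>s_*\}$ and vanishes on $\{s<s_*\}$. The same holds for $\Z$. It remains to show that these properties determine $\int\sigma\,d\nu'$.

Since $\nu$ depends only on $\kappa$ and $H$, its first marginal is the limiting spectral law for Gaussian samples \cite{Sil95}. By \cite{SC95}, that law has a density on $(0,\infty)$, and its mass at zero is $a_0=\max(1-\kappa,H(\{0\}))$. If $a\le1-a_0$, no atom is split, and $\nu'$ is determined by $\nu$ and $a$.

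If $a>1-a_0$, then $\nu'=\nu$ on $\{s>0\}$, and $a\le\kappa$ forces $a_0=H(\{0\})$. By (\ref{eq:clean}), $\int s\sigma^j\,d\nu=\kappa\int\sigma^{j+1}\,dH$ for all $j$. It follows that $\int s\,\mathbf 1(\sigma=0)\,d\nu=0$. So $\{\sigma=0\}\subseteq\{s=0\}$ up to a null set. These two sets have the same mass, so they coincide up to a null set. Hence $\int\sigma\,d\nu'=\int\sigma\,d\nu$ in this case.

Finally, in the model $A\bx+\mathbf n$, the matrix $\Sigma$ is a constant multiple of $I_m+AA^\top$, and the two projectors have the same trace. This gives the statement about expressed variance. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:limits}}
(I) Let $\QQ$ be the point mass at zero, and draw $\Pi$ uniformly. The posterior density of $\Pi$ is proportional to $\exp\tr(B\Pi)$, where $B=\frac m2(\sigma^{-1}-1)S_\Z$. Work in an eigenbasis of $B$, with eigenvalues $b_i$. By sign symmetry the posterior mean of $\Pi$ is diagonal. Its diagonal is the gradient of $\Psi(b)=\log\E\exp(\sum_ib_i\Pi_{ii})$, where the expectation is under the uniform law.

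The function $\Psi$ is convex and symmetric, so $b_i\ge b_j$ implies $\partial_i\Psi(b)\ge\partial_j\Psi(b)$. Thus $\Pi_\Z$ maximizes the posterior expectation of $\tr(\hat\Pi\Pi)$. The claimed inequality holds on average over $\Pi$, and hence for some $\Pi$.

(II) Let $p_1$ and $p_2$ be the authentic densities for two orthogonal rank-one projectors. Their total variation distance $\Delta$ depends only on $\sigma$, and tends to zero as $\sigma\to1$. If $1+\Delta\le1/(1-\lambda)$, the density $\max(p_1,p_2)/(1+\Delta)$ dominates both $(1-\lambda)p_1$ and $(1-\lambda)p_2$. It is therefore a valid contaminated law for either projector. The two expressed variances of any $\hat\Pi$ sum to at most one, so one of them has mean at most $1/2$.

(III) Draw $\Pi$ uniformly. Given the first $s$ authentic samples, rotation invariance shows that $\Pi$ is uniform among the rank-$d$ projectors whose range contains them. The adversary draws $\Pi'$ independently from this conditional law, and adds $\lambda n$ samples from $\mathcal N(0,\Pi')$. There are also $t-s=\lambda n$ further authentic samples. After a uniform shuffle, the joint law of the data and $(\Pi,\Pi')$ is symmetric in $\Pi$ and $\Pi'$. Hence
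\[
\E\tr(\hat\Pi\Pi)=\frac12\E\tr\big(\hat\Pi(\Pi+\Pi')\big)
\le\frac{\sqrt d}2\big(2d+2\,\E\tr(\Pi\Pi')\big)^{1/2}.
\]
Outside the common span, $\Pi$ and $\Pi'$ are independent uniform projectors of rank $d-s$ in dimension $m-s$. So
\[
\E\tr(\Pi\Pi')=s+\frac{(d-s)^2}{m-s}=d-\frac{(d-s)(m-d)}{m-s}.
\]
Dividing by $d$ gives the bound on average over $\Pi$, and hence for some $\Pi$. \hfill\IEEEQED

\end{document}
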